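# A Geometric Mean Law for Maximum Margin Learning of Juntas with Boolean Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio showed that the hard margin Support Vector Machine, run with the kernel of all monotone conjunctions of length at most $k$ over $n$ variables, can overfit even when the target is a single variable. We determine how long such overfitting can last.

Fix a nonconstant target on a constant number of variables, let $d$ be its polynomial threshold degree, and fix $k\ge d$. We prove that the expected error after $m$ examples, in the worst case over distributions, is $\Theta(\min\{1,n^{(k+d)/2}/m\})$, with constants depending on the target and on $k$. The sample complexity is thus the geometric mean of the $n^k$ features that the kernel supplies and the $n^d$ features that would have sufficed. For every growing sample size $m=o(n^{(k+d)/2})$ we construct a distribution with balanced, noiseless labels on which the error is $1-o(1)$.

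For a fixed target and $k\to\infty$ with $k=o(n)$, the sample complexity is the number of features raised to the power $1/2+o(1)$. This upper bound extends to all polynomial size DNF when $k=\omega(\sqrt n\log n)$.

**Keywords:** computational learning theory, kernel methods, sample complexity, polynomial threshold functions

## 1. Introduction

The maximum margin algorithm of Boser et al. (1992) maps its examples into a feature space and selects the separating hyperplane that lies farthest from them. A kernel allows this to be done without listing the features. For Boolean data a natural choice is the kernel $K_k$, which has one feature for each monotone conjunction of at most $k$ variables (see, e.g., Khardon et al., 2005). Raising $k$ costs almost nothing in computation. This paper determines what it costs in examples.

### 1.1 How Long Can SVMs Overfit?

Khardon and Servedio (2005) proved that the cost can be large. They gave a distribution under which, for any $k=\omega(1)$ and any polynomial sample size, the $K_k$ maximum margin hypothesis for the target $x_1$ has error at least $1/2-o(1)$. For small $k$ the inequalities in their proof allow samples of size roughly $n^{k/6}$. In the other direction, the standard convergence bounds guarantee success from $O(n^k)$ examples.

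Their result could therefore be improved in three ways: by enlarging the sample, by increasing the error, and by allowing other targets. For fixed $k$ and targets with a fixed number of relevant variables, we find the limit in all three.

### 1.2 Discussion of the Problem and Previous Work

General upper bounds for the maximum margin algorithm scale either with the dimension of the feature space or with the squared ratio of radius to margin. Both kinds have been sharpened considerably (Bousquet et al., 2020; Grønlund et al., 2020; Hanneke and Kontorovich, 2021, 2026). For $K_k$ and a fixed nonconstant target, however, both quantities have order $n^k$ on the Boolean cube.

Our upper bound starts from the leave-one-out analysis of Vapnik and Chapelle (2000) and Zhang (2003). We then use the fact that, with Boolean features, the squared length of an example is itself a linear function of the features.

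General lower bounds rest on symmetry or dimension. They show that rotation invariant learners need a linear number of examples to learn one coordinate (Ng, 2004; see also Warmuth and Vishwanathan, 2005). They also show that under the square loss every kernel needs $\Omega(n^d)$ examples to learn parities of $d$ variables (Kamath et al., 2020; Hsu, 2025). Bounds of this kind apply equally to the best choice of $k$, so they do not measure the harm done by a choice that is too large.

Spectral analyses give detailed information on one layer of the cube (Kothari and Livni, 2019) and under uniform distributions (Ghorbani et al., 2021; Mei et al., 2022). We will see that for $k>d$ the worst case cannot occur on one layer.

Our lower bound borrows two ideas. The high degree part of a kernel acts on a sample as a ridge term (Ghorbani et al., 2021; Mei et al., 2022). A minimum norm classifier may also rely on a spurious feature and memorize the examples that contradict it (Sagawa et al., 2020). In our construction a vanishing fraction of short examples imposes the spurious features, and the kernel amplifies their effect on all the remaining examples. The outcome is worse than random guessing. Kowalczyk and Chapelle (2005) studied such behavior, under the name anti-learning, for specially structured finite data sets.

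### 1.3 Our Results

We study the hard margin algorithm with a free threshold and the unnormalized kernel $K_k$, as defined by Khardon and Servedio. Let $\rho_k(n)=\sum_{i=0}^k\binom ni$ be the number of features. In Results 1–3, $f$ is a fixed nonconstant function of the first $t$ variables, and $d$ is the least degree of a polynomial whose sign is $f$.

**Result 1:** For every fixed $k\ge d$, the largest expected error after $m$ examples, over all distributions on $\{0,1\}^n$, is
$$\Theta\big(\min\{1,\;n^{(k+d)/2}/m\}\big).$$
The constants depend only on $f$ and $k$.

For $k<d$ the target cannot be represented, so this covers every fixed $k$ for which distribution-free learning is possible. Each unnecessary unit of degree costs a factor of order $\sqrt n$. For example, learning $x_1$ with $K_2$ takes $\Theta(n^{3/2})$ examples. Below the critical sample size the failure can be complete.

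**Result 2:** Fix $k\ge d$, and let $m\to\infty$ with $m=o(n^{(k+d)/2})$. There is a distribution, depending on $f,k,n$ and $m$, under which each label has probability $1/2$ and the hypothesis has error $1-o(1)$ with probability $1-o(1)$.

Results 1 and 2 also hold for the polynomial kernel. For growing $k$ we obtain a square root law.

**Result 3:** Let $k\to\infty$ with $k=o(n)$. Under every distribution the expected error is at most $\rho_k(n)^{1/2+o(1)}/m$. There is a distribution under which the error is $1-o(1)$, with probability $1-o(1)$, for each sample size
$$n\le m\le (n/9k)^{k/2}=\rho_k(n)^{1/2-o(1)}.$$

For large $k$, no polynomial size DNF target can give a larger exponent.

**Result 4:** Let $k=\omega(\sqrt n\log n)$ and $k\le n$. For every DNF with polynomially many terms and every distribution, the expected error is at most $\rho_k(n)^{1/2+o(1)}/m$.

## 2. Preliminaries

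Labels lie in $\{-1,1\}$. We write $|x|$ for the number of ones in $x\in\{0,1\}^n$, and $x_T=\prod_{i\in T}x_i$. The feature map is $\phi(x)=(x_T)_{|T|\le k}$, and the kernel is
$$K_k(x,x')=\phi(x)\cdot\phi(x')=\rho_k(x\cdot x').$$
Including the empty conjunction does not affect the hypothesis, because the threshold is free. We identify a multilinear polynomial of degree at most $k$ with its vector of coefficients. Its *weight* is the sum of their absolute values.

**Definition 1** *Let $x^1,\dots,x^m$ be examples with labels $y_i=f(x^i)$, linearly separable in the feature space. If both labels occur, the* maximum margin hypothesis *is the sign of $g(x)=W\cdot\phi(x)-\theta$, where $(W,\theta)$ minimizes $\|W\|$ subject to $y_ig(x^i)\ge1$ for all $i$. If only one label occurs, the hypothesis is that constant. We write $\mathcal E_k(f;n,m)$ for the supremum, over distributions on $\{0,1\}^n$, of its expected error given $m$ independent examples.*

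Our bounds hold however the case $g(x)=0$ is resolved. By the Karush–Kuhn–Tucker conditions, a feasible pair $(W,\theta)$ is optimal exactly when there are multipliers $\alpha_i\ge0$ with
$$W=\sum_i\alpha_iy_i\phi(x^i),\qquad \sum_i\alpha_iy_i=0,\qquad y_ig(x^i)=1\ \text{ whenever }\alpha_i>0.\tag{1}$$
These conditions give $\sum_i\alpha_i=\|W\|^2>0$. Each class therefore has a tight constraint, and the optimal pair is unique.

We write $\hat E$ for the average over a sample. Appendix A uses three standard inequalities.

**Fact 2**

*(a) (O'Donnell, 2014, Theorem 9.22) If $P$ has degree at most $k$ and $u$ is uniform on $\{-1,1\}^N$, then $E|P(u)|\ge e^{-k}(E P(u)^2)^{1/2}$.*

*(b) (Symmetrization and contraction; Ledoux and Talagrand, 1991, Chapters 4 and 6) For $M$ independent copies of a random vector $F$,*
$$E\sup_{\|V\|\le1}\Big|\hat E|V\cdot F|-E|V\cdot F|\Big|\le4\sqrt{E\|F\|^2/M}.$$

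*(c) (Boucheron et al., 2013, Theorem 6.10) Let $F:[-1,1]^N\to\mathbb R$ be convex in each coordinate separately and $C$-Lipschitz in the Euclidean norm. For $u$ uniform on $\{-1,1\}^N$ and $v>0$, we have $\Pr[F(u)>EF(u)+v]\le e^{-v^2/(8C^2)}$.*

## 3. Distribution-Free Upper Bounds

The first lemma is a form of the leave-one-out argument of Vapnik and Chapelle (2000). We include a proof because we need the length of each example to appear separately.

**Lemma 3** *Consider a separable sample containing both labels. The number of indices $i$ such that the hypothesis trained without $x^i$ errs on $x^i$ is at most $2+4\sum_i\alpha_i\|\phi(x^i)\|^2$.*

**Proof** Write $\phi_i=\phi(x^i)$. The multipliers in each class sum to $\Sigma=\|W\|^2/2$, so at most two indices have $\alpha_i>\Sigma/2$. If $\alpha_i=0$, then by (1) deleting $x^i$ does not change the hypothesis.

Suppose that $0<\alpha_i\le\Sigma/2$ and that the solution $(W',\theta')$ obtained without $x^i$ errs on $x^i$. Let $c$ be the $\alpha$-weighted mean of the other feature vectors with label $y_i$, and put $v=y_i(\phi_i-c)$. Then $W\cdot v=0$ and $W'\cdot v\le-1$.

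The vector $\tilde W=W-\alpha_iv$ arises by redistributing $\alpha_i$ over the other examples of its class. The new multipliers are nonnegative and still sum to $\Sigma$ in each class, so $W'\cdot\tilde W\ge\|W\|^2$. Hence
$$\|W'\|^2\ge2W'\cdot\tilde W-\|\tilde W\|^2\ge\|W\|^2-\alpha_i^2\|v\|^2.$$
Since $W'$ is the shortest vector in a convex set containing $W$,
$$\|W-W'\|^2\le\|W\|^2-\|W'\|^2\le\alpha_i^2\|v\|^2.$$
It follows that $1\le(W-W')\cdot v\le\alpha_i\|v\|^2$.

Let $c_y$ be the $\alpha$-weighted mean of the entire class $y$. Then $\phi_i-c=\frac{\Sigma}{\Sigma-\alpha_i}(\phi_i-c_{y_i})$, so $1\le4\alpha_i\|\phi_i-c_{y_i}\|^2$. Summing over the erring indices proves the lemma, because $\sum_i\alpha_i\|\phi_i-c_{y_i}\|^2\le\sum_i\alpha_i\|\phi_i\|^2$. ■

The radius-margin bound replaces each $\|\phi(x^i)\|$ by the largest one. We use a second separator instead.

**Lemma 4** *Suppose that every $x$ in the support of the distribution satisfies*
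$$f(x)\,U_1\cdot\phi(x)\ge1\qquad\text{and}\qquad f(x)\,U_2\cdot\phi(x)\ge\|\phi(x)\|^2.$$
*Then the expected error after $m$ examples is at most $(2+4\|U_1\|\|U_2\|)/(m+1)$.*

**Proof** By exchangeability, the expected error equals the expected fraction of leave-one-out errors in a sample of size $m+1$. There are none if only one label occurs. Otherwise we apply Lemma 3 together with
$$\sum_i\alpha_i\|\phi(x^i)\|^2\le\sum_i\alpha_iy_i\,U_2\cdot\phi(x^i)=U_2\cdot W\le\|U_2\|\|U_1\|.\qquad■$$

**Theorem 5** *Let $p$ have degree at most $d\le k$ and weight $B$, and suppose that $f(x)p(x)\ge1$ on $\{0,1\}^n$. Then*
$$\mathcal E_k(f;n,m)\le\frac{2+4B^2\,2^{d/2}\rho_d(n)\sqrt{\rho_{k-d}(n)}}{m+1}.$$

**Proof** Take $U_1=p$, so that $\|U_1\|\le B$. Let $U_2$ be the multilinear form of
$$\rho_d(n)\,p(x)\sum_{|I|\le k-d}x_I=\rho_d(n)\,p(x)\,\rho_{k-d}(|x|).$$
A set of size at most $k$ is the union of a set of size at most $d$ and a set of size at most $k-d$. Therefore $\|\phi(x)\|^2=\rho_k(|x|)\le\rho_d(n)\rho_{k-d}(|x|)$, and $U_2$ satisfies the condition of Lemma 4.

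For $|T|\le d$, the multilinear form of $x_T\sum_Ix_I$ has coefficients in $[0,2^d]$ that sum to $\rho_{k-d}(n)$. Its norm is thus at most $2^{d/2}\sqrt{\rho_{k-d}(n)}$. The triangle inequality gives $\|U_2\|\le B\,2^{d/2}\rho_d(n)\sqrt{\rho_{k-d}(n)}$. ■

For fixed $f$ and $k$ the numerator is $O(n^{(k+d)/2})$, which is the upper bound in Result 1. For fixed $f$ and $k\to\infty$ it is $O(n^d\sqrt{\rho_k(n)})=\rho_k(n)^{1/2+o(1)}$, which is the upper bound in Result 3. Result 4 is the following corollary.

**Corollary 6** *If $f$ is a DNF with $n^{O(1)}$ terms, $k=\omega(\sqrt n\log n)$ and $k\le n$, then $\mathcal E_k(f;n,m)\le\rho_k(n)^{1/2+o(1)}/m$.*

**Proof** We use the Chebyshev construction of Klivans and Servedio (2004). Suppose there are $J$ terms, and let $v_j(x)\in\{0,\dots,n\}$ count the falsified literals of term $j$. Let $C_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt n\rceil$. It is bounded by 1 on $[-1,1]$, has weight at most $3^r$, and satisfies $C_r(1+1/n)\ge2$. Thus
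$$p_j(x)=C_r\big((n+1-v_j(x))/n\big)\big/C_r(1+1/n)$$
equals 1 when term $j$ holds, has absolute value at most $1/2$ otherwise, and has weight at most $9^r$.

The polynomial $p=4\sum_jp_j^{\lceil\log_2 4J\rceil}-2$ satisfies $fp\ge1$. Its degree and the logarithm of its weight are $O(\sqrt n\log n)$. The numerator in Theorem 5 is therefore at most $2^{O(\sqrt n\log^2n)}\sqrt{\rho_k(n)}$. Our assumption on $k$ gives $\log\rho_k(n)=\omega(\sqrt n\log^2n)$. ■

**Remark 7** Fix $f$ and $k$, and suppose all examples have exactly $w$ ones. Use $U_1=p$ if $w\le\sqrt n$, and $U_1=p(x)\rho_{k-d}(|x|)/\rho_{k-d}(w)$ otherwise. Take $U_2=\rho_k(w)U_1$. The numerator in Lemma 4 is $O(n^{k/2})$ in the first case and $O(w^k(n/w^2)^{k-d})$ in the second. Both are $O(n^{\max\{k/2,d\}})$. For $k>d$, a distribution matching Theorem 5 must therefore mix different layers of the cube.

The kernel that also allows negated literals is $K_k$ applied to $(x,1-x)$, a point of the middle layer of $\{0,1\}^{2n}$. The same calculation bounds its expected error by $O(n^d/m)$.

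## 4. Lower Bound for Fixed $k$

Throughout this section $f$ and $k\ge d$ are fixed, and implicit constants may depend on them. Put
$$\ell=k-d,\qquad s=(k+d)/2=k-\ell/2.$$

We first describe the idea. The distribution has *light* examples with about $\sqrt n$ ones and *heavy* examples with about $n$ ones. A few decoy variables are related to the label in opposite ways on the two types. The light examples put weight on conjunctions of $d$ decoys with $\ell$ irrelevant variables. A heavy example satisfies about $n^{\ell/2}$ times as many of these conjunctions, so it receives a large score of the wrong sign.

Cancelling that score requires multipliers of total size about $n^{-\ell/2}$ on the heavy training examples. When this total is shared among $m$ examples, each contributes about $n^{k-\ell/2}/m=n^s/m$ to its own score. A fresh example receives no such contribution. For $m\ll n^s$ it therefore falls on the wrong side of the hyperplane.

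To prove this we solve an idealized problem and then show that the maximum margin hypothesis is close to its solution.

### 4.1 The Examples

No polynomial of degree less than $d$ has sign $f$. By linear programming duality (see Aspnes et al., 1994), there is a distribution $\mu$ on $\{0,1\}^t$ with $E_\mu[fP]=0$ for every $P$ of degree less than $d$. Choose one whose support $A$ is minimal, and put $\sigma_a=\mu_af(a)$ for $a\in A$. Since $d\ge1$, we have $\sum_a\sigma_a=0$. For $\xi\in\mathbb R^A$ define
$$\xi_*=\sum_af(a)\xi_a,\qquad \xi'=\xi-\xi_*\sigma.$$

Some polynomial of degree $d$ has sign $f$, so some monomial of degree $d$ is correlated with $f$ under $\mu$. After renaming variables, we may assume that $\tau=\sum_a\sigma_aa_1\cdots a_d\ne0$.

**Lemma 8** *Every $\xi\in\mathbb R^A$ satisfies*
$$\|\xi'\|=O\Big(\max_{T\subseteq[t],\,|T|<d}\Big|\sum_a\xi_aa_T\Big|\Big).$$
*Moreover, some polynomial $p_0$ of degree at most $d$ in the first $t$ variables equals $f$ on $A$.*

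**Proof** Suppose that all the displayed sums vanish and that $\xi$ is not a multiple of $\sigma$. Choose $c$ of least absolute value such that a coordinate of $\sigma-c\xi$ is zero. The numbers $f(a)(\sigma_a-c\xi_a)$ are nonnegative and not all zero. Normalizing them contradicts the minimality of $A$.

Thus the linear map $\xi\mapsto\xi'$ vanishes wherever all the sums vanish, which gives the bound. It also follows that the polynomials of degree less than $d$, restricted to $A$, form the hyperplane $\sigma^\perp$. The monomial $a_1\cdots a_d$ lies outside this hyperplane, so polynomials of degree at most $d$ give all of $\mathbb R^A$. ■

For a constant $R$ and $a\in A$, define two patterns of $t+dR$ bits:

- $H(a)$ is $a$ followed by $R$ copies of $(a_1,a_2,\dots,a_d)$;
- $L(a)$ is $a$ followed by $R$ copies of $(1-a_1,a_2,\dots,a_d)$.

The added coordinates are the decoys. For a set $T$ of pattern coordinates, let $\hat H_T=\sum_a\sigma_aH(a)_T$ and $\hat L_T=\sum_a\sigma_aL(a)_T$. Both vanish when $|T|<d$.

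**Lemma 9** *For a sufficiently large constant $R$, we have $\sum_{|T|=d}\hat L_T\hat H_T<0$.*

**Proof** There are $R^d$ sets consisting of one decoy for each of $a_1,\dots,a_d$. Each has $\hat H_T=\tau$ and $\hat L_T=-\tau$. Any other set of $d$ decoys involves fewer than $d$ variables and contributes zero. At most $t(t+dR)^{d-1}$ sets contain an original coordinate, and each contributes at most 1. The sum is therefore at most $-\tau^2R^d+t(t+dR)^{d-1}$. ■

Fix such an $R$. The remaining parameters are a power of two $q$, an integer $\gamma$, and the number $M$ of heavy training examples. Put $N=q^2$ and $\beta=N^s/M$. All limits up to Lemma 15 are taken along an arbitrary sequence of parameters with
$$q\to\infty,\qquad\gamma\to\infty,\qquad\gamma^k=o(\beta),\qquad\beta=O(\log N).\tag{2}$$

The light and heavy examples with *index* $a\in A$ are as follows. Both have label $f(a)$.

| Variables | Light example | Heavy example |
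|---|---|---|
| Pattern | $L(a)$ | $H(a)$ |
| Block 1: $\gamma$ variables | all ones | all zeros |
| Block 2: indexed by $\mathbb F_q\times\mathbb F_q$ | graph of a polynomial over $\mathbb F_q$ of degree less than $k$ | all ones |
| Block 3: $N$ pairs | all zeros | pair $i$ is $\big(\frac{1+u_i}2,\frac{1-u_i}2\big)$, where $u\in\{-1,1\}^N$ |

Block 2 uses the set system of Nisan and Wigderson (1994). The construction needs at most $4N$ variables, and any others are set to zero. There are $|A|q^k$ light examples.

In a random example of either type, $a$ is drawn from $\mu$, and the polynomial or the vector $u$ is uniform and independent of $a$.

### 4.2 Geometry of the Feature Vectors

Let $\bar L_a$ and $\bar H_a$ be the means of $\phi$ over the light and the heavy examples with index $a$. Put
$$\nu_L=\sum_a\sigma_a\bar L_a,\qquad\nu_H=\sum_a\sigma_a\bar H_a.$$
Also put $\Gamma_{LL}=\gamma$, $\Gamma_{LH}=\Gamma_{HL}=\sqrt N$ and $\Gamma_{HH}=N$.

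**Lemma 10** *Let $X,Y\in\{L,H\}$ and $a,a'\in A$.*

*(a) Every example $x$ of type $X$ and index $a$ has $\phi(x)\cdot\bar Y_{a'}=\bar X_a\cdot\bar Y_{a'}$.*

*(b) $|\nu_X\cdot\bar Y_a|=O(\Gamma_{XY}^\ell)$.*

*(c) $\|\nu_L\|^2=\Theta(\gamma^\ell)$ and $\|\nu_H\|^2=\Theta(N^\ell)$. The product $\nu_L\cdot\nu_H$ is negative and has magnitude $\Theta(N^{\ell/2})$.*

**Proof** Fix $x$, and draw an example of type $Y$ and index $a'$. Let $Z$ count their common ones outside the pattern. Then
$$\phi(x)\cdot\bar Y_{a'}=\sum_{|T|\le k}X(a)_T\,Y(a')_T\,E\rho_{k-|T|}(Z),\tag{3}$$
where $T$ ranges over sets of pattern coordinates.

For different types, $Z=q$. For two heavy examples, $Z-N$ is binomial with parameters $N$ and $1/2$. For two light examples, $Z-\gamma$ is the number of roots of a uniform polynomial of degree less than $k$. This number equals $q$ with probability $q^{-k}$, and is less than $k$ otherwise.

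In each case the law of $Z$ does not depend on $x$, which proves (a). In each case we also have $E\rho_j(Z)=\Theta(\Gamma_{XY}^j)$ for $0\le j\le k$.

Summing (3) against $\sigma_a$ removes the terms with $|T|<d$, which proves (b). Summing against $\sigma_{a'}$ as well gives
$$\nu_X\cdot\nu_Y=\Big(\sum_{|T|=d}\hat X_T\hat Y_T+o(1)\Big)E\rho_\ell(Z).$$
By Lemma 9 the sum is a negative constant for $X\ne Y$, and hence a positive constant for $X=Y$. ■

From now on, $E$ and the norm $\|\cdot\|_2$, when applied to functions of an example, refer to a random heavy example $z=(a,u)$. Take the Fourier expansion of $\phi$ in $u$, and let $\psi$ be its high degree part:
$$\phi(a,u)=\sum_{I\subseteq[N],\,|I|\le k}u_I\,\phi_{a,I},\qquad \psi(a,u)=\sum_{s\le|I|\le k}u_I\,\phi_{a,I}.$$
Since $s\ge1$, the mean of $\psi(a,u)$ over $u$ is zero. Let $\mathcal H$ be the span of the vectors $\phi_{a,I}$ with $|I|\ge s$.

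**Lemma 11** *The vectors $\phi_{a,I}$ and $\phi_{a',I'}$ are orthogonal when $I\ne I'$, and $\|\phi_{a,I}\|^2=\Theta(N^{k-|I|})$. There are numbers $\kappa=\Theta(N^k)$ and $\lambda=O(N^{k-s})$ such that, for every heavy example $z$ and every vector $V$,*
$$\|\psi(z)\|^2=(1+o(1))\kappa,\qquad E_u\big(V\cdot\psi(a,u)\big)^2\le\lambda\|V\|^2.\tag{4}$$
*If $V\in\mathcal H$, then $V\cdot\phi$ equals $V\cdot\psi$ on heavy examples and is zero on light examples.*

**Proof** Let $h=N+H(a)\cdot H(a')$. The inner product $\phi(a,u)\cdot\phi(a',u')$ is the sum of the coefficients of $v^0,\dots,v^k$ in
$$(1+v)^h\prod_{i=1}^N\Big(1+\frac v2+\frac{v\,u_iu_i'}2\Big).$$
The coefficient of $u_Iu'_{I'}$ in this sum is $\phi_{a,I}\cdot\phi_{a',I'}$. It is zero unless $I=I'$. For $I=I'$ of size $j$ it equals
$$(1+o(1))\,2^{-j}\frac{(3N/2)^{k-j}}{(k-j)!}.\tag{5}$$
The leading term does not depend on $a$ or $a'$. Summing over $I$ gives the first part of (4), and Bessel's inequality gives the second.

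The last assertion follows on heavy examples from orthogonality. On light examples it holds because, for $I\ne\emptyset$, the vector $\phi_{a,I}$ is supported on monomials that meet Block 3. ■

Put $\eta=M/\kappa$. Then
$$\eta=\Theta(N^{-\ell/2}/\beta),\qquad\eta\lambda=O(1/\beta)=o(1).\tag{6}$$

### 4.3 An Idealized Hypothesis

The next lemma solves the problem in which the heavy constraints are replaced by a quadratic penalty. The penalty represents the cost of memorizing the heavy sample.

**Lemma 12** *There are a function $g_0=W_0\cdot\phi-\theta_0$, vectors $\xi,r\in\mathbb R^A$ and a number $b\ge1+\Omega(1)$ with the following properties.*

*(a) $g_0=f$ on light examples, and $g_0=f-r_a$ on heavy examples of index $a$.*

*(b) $W_0=\sum_a\xi_a\bar L_a+\eta\sum_a\mu_ar_a\bar H_a$, and $\sum_a\xi_a+\eta\sum_a\mu_ar_a=0$.*

*(c) $f(a)\xi_a>0$ and $f(a)r_a=(1+o(1))b$ for every $a\in A$.*

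**Proof** Let $(W_0,\theta_0)$ minimize
$$\|W\|^2+\eta\sum_a\mu_a\big(f(a)-W\cdot\bar H_a+\theta\big)^2\quad\text{subject to}\quad W\cdot\bar L_a-\theta=f(a)\ \ (a\in A).$$
We first exhibit a feasible point with $\theta=0$. For $\ell=0$ take $p_0$ from Lemma 8. For $\ell\ge1$, let $w_j(x)$ count the ones in Block $j$, and take
$$p_0(x)\left[\binom{w_1(x)}\ell\Big/\binom\gamma\ell+\binom{w_3(x)}\ell\Big/\binom N\ell\right].$$
In both cases the polynomial has degree at most $k$, equals $f$ on all light and heavy examples, and has squared norm $O(\gamma^{-\ell})$. Hence $\|W_0\|=O(\gamma^{-\ell/2})$.

Put $r_a=f(a)-W_0\cdot\bar H_a+\theta_0$. The Lagrange conditions are exactly (b), and (a) then follows from Lemma 10(a). It remains to prove (c). Write $\zeta_a=\eta\mu_ar_a$.

Let $T\subseteq[t]$ with $|T|<d$. If $I$ consists of $\ell+1$ variables of Block 1, coordinate $T\cup I$ of $W_0$ equals $\sum_a\xi_aa_T$. If $I$ consists of the first variables of $\ell+1$ pairs in Block 3, that coordinate equals $2^{-\ell-1}\sum_a\zeta_aa_T$. There are $\binom\gamma{\ell+1}$ and $\binom N{\ell+1}$ such sets $I$, respectively. The bound on $\|W_0\|$ and Lemma 8 therefore give
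$$\|\xi'\|=O(\gamma^{-\ell-1/2}),\qquad\|\zeta'\|=O(N^{-(\ell+1)/2}).\tag{7}$$

Define
$$G=-\frac{\nu_L\cdot\nu_H}{\|\nu_L\|^2}=\Theta(N^{\ell/2}\gamma^{-\ell}).$$
This number is positive and bounded away from zero. Because $\sum_a\sigma_a=0$, we have $W_0\cdot\nu_L=1$ and $W_0\cdot\nu_H=1-\zeta_*/\eta$. Substitute (b) into these two equations, and bound the contributions of $\xi'$ and $\zeta'$ using (7), (2) and Lemma 10(b). The result is
$$\xi_*\|\nu_L\|^2+\zeta_*\,\nu_L\cdot\nu_H=1+o(1),\tag{8}$$
$$\xi_*\,\nu_L\cdot\nu_H+\zeta_*\big(\|\nu_H\|^2+1/\eta\big)=1+o(G).\tag{9}$$
Set $b=\zeta_*/\eta$. Adding $G$ times (8) to (9) yields
$$b=\frac{1+(1+o(1))G}{1+\eta Q},\qquad\text{where}\quad Q=\|\nu_H\|^2-\frac{(\nu_L\cdot\nu_H)^2}{\|\nu_L\|^2}.$$
Here $0\le\eta Q=O(N^{\ell/2}/\beta)=o(G)$, by (2) and (6). So eventually $b\ge(1+0.9G)/(1+0.1G)\ge1+\Omega(1)$.

In particular $\zeta_*\ge\eta$. By (6) and (7) we get $\|\zeta'\|=o(\zeta_*)$, and hence $f(a)r_a=(1+o(1))b$.

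Finally, the second term in (8) is negative, so $\xi_*$ is positive and $\xi_*=\Omega(\gamma^{-\ell})$. By (7) we have $\|\xi'\|=o(\xi_*)$, and hence $f(a)\xi_a>0$. ■

Parts (a) and (c) show that $g_0$ misclassifies every heavy example. More precisely, there is a constant $c_1>0$ such that eventually
$$f(z)g_0(z)=1-(1+o(1))b\le-c_1b.\tag{10}$$

### 4.4 The Maximum Margin Hypothesis

Let $z^1,\dots,z^M$ be the heavy training examples, and let $\hat E$ denote the average over them. Write $r(z)=r_a$ for $z=(a,u)$, and define
$$\Psi=\frac1\kappa\sum_{i=1}^Mr(z^i)\psi(z^i).$$
Let $\mathcal P$ be the space of functions $P(a,u)$ that have degree less than $s$ in $u$ for each $a$. Put $c_0=\frac12e^{-k}\min_{a\in A}\mu_a$.

**Definition 13** *The heavy sample is* $\delta$-typical *if the following hold.*

- *(T1) Every $P\in\mathcal P$ satisfies $|\hat EP-EP|\le\delta\|P\|_2$ and $\hat E|P|\ge c_0\|P\|_2$.*
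- *(T2) Every vector $V$ satisfies $\hat E|V\cdot\psi|\le\delta^{-1/4}\eta^{-1/2}\|V\|$.*
- *(T3) $\hat E|\Psi\cdot\psi-r|\le\delta b$.*
- *(T4) Some $\tilde V\in\mathcal H$ satisfies $\tilde V\cdot\psi(z^i)=r(z^i)$ for all $i$, and $\|\tilde V\|^2\le(1+\delta)\eta b^2$.*

**Lemma 14** *If $\delta\to0$ sufficiently slowly, then $M$ independent heavy examples are $\delta$-typical with probability $1-o(1)$.*

The proof is in Appendix A. Fix such a sequence $\delta$, decreasing slowly enough that also $|f(a)r_a-b|\le\delta b$ for all $a$.

**Lemma 15** *Suppose the sample consists of all the light examples, possibly repeated, and a $\delta$-typical heavy sample. Then the maximum margin hypothesis misclassifies a random heavy example with probability $1-o(1)$.*

**Proof** Let $g=W\cdot\phi-\theta$ be the maximum margin solution, and put $V=W-W_0$. On heavy examples we can write
$$g-g_0=P+V\cdot\psi\qquad\text{with }P\in\mathcal P.\tag{11}$$
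Put $\chi=\|P\|_2/b$. We bound $\|W\|^2-\|W_0\|^2$ from both sides.

By (T4), Lemma 11 and Lemma 12(a), the pair $(W_0+\tilde V,\theta_0)$ gives the value $f$ on the whole sample. The vector $\tilde V$ is orthogonal to every $\bar L_a$ and $\bar H_a$, and hence to $W_0$. The optimality of $W$ now gives
$$\|W\|^2-\|W_0\|^2\le(1+\delta)\eta b^2.\tag{12}$$

For the other direction we use the identity
$$\|W\|^2-\|W_0\|^2=\|V-\Psi\|^2+2W_0\cdot V+2\Psi\cdot V-\|\Psi\|^2.\tag{13}$$
We estimate its last three terms in turn.

First, the coefficients in Lemma 12(b) sum to zero. So $W_0\cdot V$ is the combination, with those coefficients, of the means of $g-g_0$ over the examples of each type and index. Every light example is in the sample and hence has $f\,(g-g_0)\ge0$. Since $f(a)\xi_a>0$, the light terms are nonnegative. Since $\psi$ has mean zero for each index, we obtain
$$W_0\cdot V\ge\eta E[r(g-g_0)]=\eta E[rP].$$

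Next, (11) gives $V\cdot\psi=(g-f)+r-P$. On the sample, $g-f$ is either zero or has the sign of $f$, so $r(g-f)\ge\frac b2|g-f|$. Thus
$$\Psi\cdot V=\eta\hat E[r\,V\cdot\psi]\ge\eta\Big(\tfrac b2\hat E|g-f|+(1-O(\delta))b^2-\hat E[rP]\Big).$$

Finally, (T3) gives $\|\Psi\|^2=\eta\hat E[r\,\Psi\cdot\psi]=(1+O(\delta))\eta b^2$.

The function $rP$ belongs to $\mathcal P$, so (T1) gives $|E[rP]-\hat E[rP]|\le2\delta b^2\chi$. Substituting these estimates into (13) and comparing with (12), we find
$$\frac{\|V-\Psi\|^2}{\eta b^2}+\frac{\hat E|g-f|}b\le O(\delta)(1+\chi).\tag{14}$$

Now write
$$P=(g-f)+(r-\Psi\cdot\psi)-(V-\Psi)\cdot\psi,$$
and average the absolute values over the sample. By (T1), (T2), (T3) and (14),
$$c_0\chi\le O(\delta)(1+\chi)+\delta+\delta^{-1/4}\sqrt{O(\delta)(1+\chi)}\le O(\delta^{1/4})(1+\chi).$$
Hence $\chi=o(1)$. Then (14) and the estimate of $\|\Psi\|$ give $\|V\|^2=O(\eta b^2)$. By (4) and (6),
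$$\|V\cdot\psi\|_2^2\le\lambda\|V\|^2=o(b^2).$$
So $\|g-g_0\|_2=o(b)$. Markov's inequality and (10) now show that $f(z)g(z)<0$ with probability $1-o(1)$. ■

It remains to mix the two types of examples. The parameter $m'$ below controls the number of heavy examples.

**Theorem 16** *Fix a nonconstant $f$ and $k\ge d$. Consider any sequence of triples $(n,m,m')$ with $m'\to\infty$, $m'=o(n^s)$ and $m'\le m$. There are distributions on $\{0,1\}^n$, giving each label probability $1/2$, under which the maximum margin hypothesis for $m$ examples has error at least $(1-o(1))m'/m$ with probability $1-o(1)$.*

**Proof** Let $\beta_0=\min\{\log m',\sqrt{n^s/m'}\}$, which tends to infinity, and let $\gamma=\lceil\log\beta_0\rceil$. Let $q$ be the least power of two with $q^{2s}\ge m'\beta_0$. Then $N^s=\Theta(m'\beta_0)=o(n^s)$, so eventually $4N\le n$.

Draw a random heavy example with probability $(1-1/\gamma)m'/m$, and a random light example otherwise. The labels are balanced because $E_\mu f=0$.

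With probability $1-o(1)$ the number $M$ of heavy examples is $(1+o(1))m'$, and every such choice of $M$ satisfies (2). The expected number of occurrences of each light example is
$$\Omega\big(m'q^{-k}/\gamma\big)=\Omega\big(N^{d/2}/(\beta_0\gamma)\big)=\Omega(N^{1/3}).$$
By a union bound, all light examples occur with probability $1-o(1)$.

Conditioned on the types of the examples and on the light examples drawn, the heavy examples are independent draws from the heavy distribution. Lemmas 14 and 15 complete the proof. ■

Taking $m'=m$ proves Result 2. We can now prove Result 1.

**Theorem 17** *For fixed nonconstant $f$ and fixed $k\ge d$ there are constants $c,C>0$ such that, for all $n\ge t$ and $m\ge1$,*
$$c\min\{1,n^{(k+d)/2}/m\}\le\mathcal E_k(f;n,m)\le C\min\{1,n^{(k+d)/2}/m\}.$$

**Proof** The upper bound follows from Theorem 5. Write $\mathcal E=\mathcal E_k(f;n,m)$.

Put mass $1/(m+1)$ on one positive example and the rest on one negative example. The positive example is missed with probability at least $1/e$. So we always have $m\mathcal E\ge1/(2e)$.

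If the lower bound fails, then $m\mathcal E/\min\{m,n^s\}\to0$ along some sequence, and therefore $\min\{m,n^s\}\to\infty$. Let $m'$ be the geometric mean of $m\mathcal E$ and $\min\{m,n^s\}$. Then $m'\to\infty$, $m'=o(\min\{m,n^s\})$ and $m\mathcal E=o(m')$. But Theorem 16 gives $m\mathcal E\ge(1-o(1))m'$, a contradiction. ■

**Remark 18** Theorems 16 and 17 hold for every kernel $\sum_{j=0}^k\pi_j\binom{x\cdot x'}j$ with fixed $\pi_1,\dots,\pi_k>0$. This includes the polynomial kernel $(x\cdot x'+c)^k$ for fixed $c\ge0$. The constant term does not affect the hypothesis, so we may take $\pi_0=1$. The features are then $\sqrt{\pi_{|T|}}\,x_T$, and the proofs change in three places.

- The norms and coordinates in Theorem 5 and Lemma 12 change by bounded factors.
- In (3), $\rho_{k-|T|}(Z)$ becomes $\sum_{i\le k-|T|}\pi_{|T|+i}\binom Zi$. This has the same order and still depends on $T$ only through $|T|$.
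- Expression (5) is multiplied by $\pi_k$.

## 5. Lower Bound for Large $k$

When $k\to\infty$, the factor $n^{d/2}$ no longer affects the exponent of $\rho_k(n)$, and a simpler construction suffices. Following Khardon and Servedio (2005), we use one very short example to pin down the threshold. We give the other examples about $\sqrt{nk}$ ones, and we bound their kernel values on average rather than in the worst case.

Choose $a^+,a^-\in\{0,1\}^t$ with labels $1$ and $-1$. Let $x^0$ be $a^-$ followed by zeros. Set aside $w$ groups of $q$ further variables, where $t+qw\le n$. A *random positive example* begins with $a^+$, has a single uniformly placed one in each group, and is zero elsewhere.

**Lemma 19** *Suppose the sample consists of copies of $x^0$ and at most $m$ such positive examples, and that both labels occur. Then a random positive example is classified correctly with probability at most*
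$$\frac{2^{t+1}m(1+1/q)^w}{\rho_k(w)-1}.$$

**Proof** Put $\tilde\phi(z)=\phi(z)-\phi(x^0)$. If positive examples $z,z'$ agree in $Z$ groups, then
$$0\le\tilde\phi(z)\cdot\tilde\phi(z')\le2^{t+Z},\qquad\|\tilde\phi(z)\|^2\ge\rho_k(w)-1.$$
By (1), we have $g(x^0)=-1$ and $W=\sum_i\alpha_i\tilde\phi(z^i)$, where the sum is over the positive training examples. If $\alpha_i>0$, then
$$2=W\cdot\tilde\phi(z^i)\ge\alpha_i(\rho_k(w)-1).$$
For a fixed $z^i$ and a random $z$ we have $E2^Z=(1+1/q)^w$. So the nonnegative variable $g(z)+1=W\cdot\tilde\phi(z)$ has mean at most the stated bound. Correct classification requires this variable to be at least 1, and Markov's inequality applies. ■

**Theorem 20** *Fix a nonconstant $f$, and let $k\to\infty$ with $k=o(n)$. There is a distribution on $\{0,1\}^n$ such that, for each $m$ with $n\le m\le(n/9k)^{k/2}$, the maximum margin hypothesis has error $1-o(1)$ with probability $1-o(1)$.*

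**Proof** Take $q=\lceil\sqrt{n/k}\rceil$ and $w=\lfloor(n-t)/q\rfloor=(1-o(1))\sqrt{nk}$. Draw $x^0$ with probability $n^{-1/2}$, and a random positive example otherwise. Both labels occur with probability $1-o(1)$.

We have $(1+1/q)^w\le e^k$ and $\rho_k(w)-1\ge(w/k)^k$. Since $e^2<8$, the bound in Lemma 19 is eventually at most
$$2^{t+1}m(8k/n)^{k/2}\le2^{t+1}(8/9)^{k/2}=o(1).\qquad■$$

Since $(n/k)^k\le\rho_k(n)\le(en/k)^k$ and $n/k\to\infty$, we have $(n/9k)^{k/2}=\rho_k(n)^{1/2-o(1)}$. This completes the proof of Result 3.

## 6. Conclusions and Future Work

For a fixed target of threshold degree $d$ and a fixed $k\ge d$, the overfitting found by Khardon and Servedio can last for order $n^{(k+d)/2}$ examples and no longer. Before that point the hypothesis can be wrong on almost every example of both classes. By Remark 7, adding negated literals to the kernel brings the sample complexity down to $O(n^d)$. The penalty thus comes from the unequal lengths of the feature vectors, and enlarging the feature space can remove it.

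Some questions remain. We have not determined the exponent when $k=\Theta(n)$. For $K_n$ and a fixed target, Lemma 19 with $q=2$ and Theorem 5 place the sample complexity between $(4/3)^{n/2}$ and $2^{n/2}$, up to polynomial factors. Our constants also depend on the target, so Result 1 does not cover targets whose threshold degree grows with $n$. Finally, it would be interesting to find the exponent for a soft margin algorithm with a tuned penalty, or for a kernel normalized to have unit diagonal.

## Appendix A. Proof of Lemma 14

We show that (T1), (T3) and (T4) hold with probability $1-o(1)$ for some $\delta\to0$, and hence for every larger $\delta$. We show that (T2) holds with probability $1-o(1)$ for every $\delta\to0$. Write $\psi_i=\psi(z^i)$ and $r_i=r(z^i)$, so that $|r_i|=(1+o(1))b$. Expectations of quantities that depend on the sample are taken over the sample.

**Condition (T1).** Since $2s$ is an integer, the dimension of $\mathcal P$ is $D=O(N^{s-1/2})=o(M)$. Let $F=(F_1,\dots,F_D)$ be an orthonormal basis of $\mathcal P$. Then
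$$\sup_{\|P\|_2\le1}|\hat EP-EP|^2=\sum_j(\hat EF_j-EF_j)^2,$$
and the right side has mean at most $D/M$. By Fact 2(b), the supremum of $\big|\hat E|P|-E|P|\big|$ over the same ball has mean at most $4\sqrt{D/M}$. Applying Fact 2(a) for each index gives $E|P|\ge2c_0\|P\|_2$. Markov's inequality now proves both parts.

**Condition (T2).** By Fact 2(b), (4) and (6),
$$E\sup_{\|V\|\le1}\hat E|V\cdot\psi|\le\sqrt\lambda+O\big(\sqrt{\kappa/M}\big)=O(\eta^{-1/2}).$$
So (T2) fails with probability $O(\delta^{1/4})$.

**Condition (T3).** By (4),
$$\Psi\cdot\psi_i-r_i=o(b)+\frac1\kappa\sum_{j\ne i}r_j\,\psi_j\cdot\psi_i.$$
Given $z^i$, the summands are independent, with mean zero and second moment $O(b^2\lambda\kappa)$. The last term therefore has second moment $O(b^2\eta\lambda)=o(b^2)$. Hence $\hat E|\Psi\cdot\psi-r|$ has mean $o(b)$, and Markov's inequality applies.

**Condition (T4).** Let $\Pi_i$ be the orthogonal projection onto the span of $\psi_1,\dots,\psi_{i-1}$, and put $\psi_i^\perp=\psi_i-\Pi_i\psi_i$. We first show that all the vectors $\psi_i^\perp$ have nearly full length.

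Condition on the earlier examples and on the index $a$ of $z^i$. Extend $\psi(a,u)$ multilinearly to $u\in[-1,1]^N$. The function $\|\Pi_i\psi(a,u)\|$ is convex in each coordinate of $u$. Applying (4) to an orthonormal basis of the range of $\Pi_i$ shows that its mean is at most $\sqrt{M\lambda}=o(\sqrt\kappa)$.

For $u,u'\in[-1,1]^N$ we have $(u_I-u'_I)^2\le|I|\sum_{j\in I}(u_j-u'_j)^2$. Lemma 11 therefore gives
$$\|\psi(a,u)-\psi(a,u')\|^2=\sum_{s\le|I|\le k}\|\phi_{a,I}\|^2(u_I-u'_I)^2\le O(\kappa/N)\,\|u-u'\|^2.$$
By Fact 2(c),
$$\Pr\Big[\|\Pi_i\psi_i\|>\sqrt{M\lambda}+N^{-1/4}\sqrt\kappa\Big]\le e^{-\Omega(\sqrt N)}.$$
Since $M$ is polynomial in $N$, a union bound gives a nonrandom $\kappa'=(1-o(1))\kappa$ such that, with probability $1-o(1)$,
$$\|\psi_i^\perp\|^2\ge\kappa'\quad\text{for all }i.\tag{15}$$

We now interpolate one example at a time. Let $V_0=0$ and
$$V_i=V_{i-1}+\frac{r_i-V_{i-1}\cdot\psi_i}{\max\{\|\psi_i^\perp\|^2,\kappa'\}}\,\psi_i^\perp.$$
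Then $V_M\in\mathcal H$. On the event (15) we have $V_M\cdot\psi_i=r_i$ for all $i$. The increments are orthogonal, so on every sample
$$\|V_i\|^2\le\|V_{i-1}\|^2+(r_i-V_{i-1}\cdot\psi_i)^2/\kappa'.\tag{16}$$

The vector $V_{i-1}$ is independent of $z^i$. By (4) and (16),
$$E\|V_i\|^2\le(1+2\lambda/\kappa')\,E\|V_{i-1}\|^2+3b^2/\kappa'.$$
Since $M\lambda/\kappa'=o(1)$, this gives $E\|V_i\|^2=O(\eta b^2)$ for all $i\le M$. Using (4) again,
$$E\sum_i(V_{i-1}\cdot\psi_i)^2=O(M\lambda\eta b^2)=o(Mb^2).$$
By Markov's inequality, this sum is $o(Mb^2)$ with probability $1-o(1)$. On that event, (16) and the triangle inequality give
$$\|V_M\|^2\le\frac1{\kappa'}\Big(\big(\textstyle\sum_ir_i^2\big)^{1/2}+o(b\sqrt M)\Big)^2=(1+o(1))\eta b^2.$$
So $\tilde V=V_M$ satisfies (T4). ■
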